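# Conjugate priors for Bayesian Variable Selection under separation: optimal recovery at every signal strength and a reversed Lindley–Bartlett paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for Bayesian variable selection in logistic regression rest on a quadratic expansion of the log-likelihood. When the covariates predict the response well, the data are separable or nearly so, and this expansion is not available.

We analyze the exact posterior under the Chen–Ibrahim conjugate prior, with $n$ observations, $p\ge n$ Gaussian covariates of arbitrary covariance, $s$ active covariates and any signal strength $B\in(0,\infty]$. We show that the minimax threshold for exact recovery, measured by the share of the signal variance carried by each active covariate, is of order
$$\frac{\log p}{n}\Big(\frac1{B^2}+\frac1B+\frac{s\log p}{n}\Big).$$
The posterior attains this threshold, without knowledge of $s$, $B$ or the covariance, if the conjugate prior of a model with $k$ covariates has weight $(k/n)^2$. Criteria that penalize the maximized likelihood can miss it by a factor of order $s/\log^2p$.

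A fixed weight $a$ is optimal at all signal strengths when $(s/n)^2\le a\lesssim(s\log p/n)^2$, and both ends of this window have the right order. Below it, the Lindley–Bartlett paradox can reverse: the Bayes factor in favor of an over-fitted model grows at least like $a^{-s}$.

## 1 Introduction

Logistic regression is most useful when its covariates predict the response well, and this is where the theory of variable selection says least. As the signal grows, only the few observations near the decision boundary remain informative, and eventually a hyperplane separates the two classes.

Frequentist criteria such as BIC compare maximized likelihoods, which are the same for all separating models. Marginal likelihoods under proper priors can still distinguish these models. Filippozzi, Urteaga and Agostinelli (2026) build a selection method for Generalized Linear Models (GLMs) on the conjugate prior of Chen and Ibrahim (2003), whose strength is set by a weight $a$ (their $a_0$). Their theory lets $a\to0$, and they note that binary responses are especially sensitive to the hyperparameters.

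That work and the related literature leave three questions open: (i) whether the posterior selects the true model when the signal is unbounded; (ii) how small an active coefficient can then be; and (iii) how the weight must be chosen.

In this work we answer all three for Gaussian covariates. We use no Laplace approximation, for either the posterior or the normalizing constant of the prior. The proofs rely on three properties of the conjugate prior: it is log-concave, it depends on a model only through the span of its columns, and its restriction to a submodel is again conjugate.

Our contributions are:

1. **Selection consistency at every signal strength.** One prior recovers the true model for all $B\in(0,\infty]$, with $s$ up to order $n/\log p$ and no eigenvalue condition on the covariance (Theorem 1).
2. **Optimality.** No procedure improves the order of the required signal (Theorem 2). Penalized maximum likelihood does not attain it (Theorem 3).
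3. **The admissible prior weights.** A prior that is too vague favors false inclusions (Theorem 4). One that is too informative loses detectable covariates (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the results. The proofs are in the Supplementary Material.

## 2 Background

For the linear model, selection consistency at sample size of order $s\log p$ is known for frequentist and Bayesian procedures (Wainwright, 2009; Shen, Pan and Zhu, 2012; Yang, Wainwright and Jordan, 2016). For GLMs, the extended BIC was analyzed by Chen and Chen (2012). Bayesian results include Narisetty, Shen and He (2019), Lee, Chae and Martin (2025), who require $s^3\log p=o(n)$, and Li and Lu (2026). These arguments use local quadratic approximations and do not cover separable data. Filippozzi et al. (2026) bound the Fisher information below by a multiple of $n$, which excludes $B\to\infty$, and they bound the weight only from above.

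Separation under Gaussian covariates was characterized by Candès and Sur (2020). Estimation of the direction of the coefficient vector at large signal strength was studied by Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024), and Chardon, Lerasle and Mourtada (2024). Sparse versions are due to Jacques et al. (2013), for noiseless labels, and Matsumoto and Mazumdar (2025). Deducing the support from these Euclidean error bounds requires squared coefficients at least of order $s$ times our threshold.

Conjugate priors for exponential families go back to Diaconis and Ylvisaker (1979). Rigon and Aliverti (2023) use a weight proportional to $k/n$ to reduce bias in logistic regression. The classical objection to vague priors is that they favor small models (Lindley, 1957; Bartlett, 1957).

We borrow two ideas. Rotational invariance around the true coefficient vector is a standard tool for $M$-estimators (El Karoui et al., 2013; Zhao, Sur and Candès, 2022), and we apply it to sections of the posterior density. The choice of spurious columns in Theorem 4 resembles a step of the perceptron algorithm of Kim and Roche (1998).

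## 3 Covariate Selection in Logistic Regression

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, where $p\ge n$ and $\Sigma$ is positive definite and unknown. We give the coefficient space the inner product $\beta^\top\Sigma\beta'$, so that $|\beta|^2=\operatorname{Var}(x_i^\top\beta)$. The responses $y_i\in\{-1,1\}$ are conditionally independent, with
$$P(y_i=1\mid x_i)=\sigma(Bx_i^\top\theta),\qquad \sigma(v)=(1+e^{-v})^{-1},\qquad |\theta|=1 .$$
The value $B=\infty$ means $y_i=\operatorname{sign}(x_i^\top\theta)$. The true model $S^*$ is the support of $\theta$, and $s=|S^*|$.

Let $V_S$ be the space of vectors supported in $S$. With $\ell(v)=\log(1+e^{-v})$, put
$$L(\beta)=\sum_i\ell(y_ix_i^\top\beta),\qquad \Psi(\beta)=\sum_i\log\cosh(x_i^\top\beta/2).$$
The conjugate prior with mode zero and weight $a$ has density proportional to $e^{-a\Psi}$ on $V_S$. It is almost surely proper when $|S|\le n$. We give such models prior probability proportional to $p^{-\kappa|S|}$, and use the weight $a_k$ in models of size $k$. The posterior is
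$$\pi(S\mid X,y)\propto p^{-\kappa|S|}\mathcal M(S),\qquad \mathcal M(S)=\frac{N_{a_{|S|}}(V_S)}{Z_{a_{|S|}}(V_S)},\tag{1}$$
where
$$N_a(V)=\int_Ve^{-L-a\Psi},\qquad Z_a(V)=\int_Ve^{-a\Psi}.$$
Integration over $\{0\}$ means evaluation. We consider two choices of weights:

- **(F)** a fixed weight, $a_k=a$;
- **(A)** adaptive weights, $a_k=(k/n)^2$.

**Remark 1.** The Beta–Bernoulli hierarchy of Filippozzi et al. (2026) gives prior inclusion odds $\alpha/p$, so (1) corresponds to $\alpha=p^{1-\kappa}$. They also put a prior on the inactive coefficients. Any proper choice integrates out of (1), so we omit it.

We measure identifiability by the margin
$$\Delta=\min_{S\not\supseteq S^*,\ |S|\le2s}\frac{\operatorname{dist}(\theta,V_S)^2}{|S^*\setminus S|},$$
as in Shen et al. (2012). The numerator is the variance of $x_i^\top\theta$ left unexplained by the covariates in $S$. We always have $\Delta\ge\lambda_{\min}(\Sigma)\min_{j\in S^*}\theta_j^2$, with equality when $\Sigma=I$.

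## 4 Posterior Consistency

Throughout, $c$ and $C$ are positive absolute constants, and
$$\rho=\frac{\log p}{n}\Big(\frac1{B^2}+\frac1B+\frac{s\log p}{n}\Big).$$

**Theorem 1 (Posterior consistency at every signal strength).** *There is an absolute constant $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, there is $C_\kappa$ with the following property. Let $B\in(0,\infty]$ and $\Sigma$ be arbitrary. Suppose that either*

- *the weights are (A) and $\Delta\ge C_\kappa\rho$, or*
- *the weights are (F), $(s/n)^2\le a\le1$, and $\Delta\ge C_\kappa(\rho+\sqrt a\log p/n)$.*

*Then, with probability at least $1-C/p$:*

*(a) $\pi(S^*\mid X,y)\ge1-C/p$;*

*(b) with posterior probability at least $1-C/p$, and with $d=s+\log p$,*
$$\sin^2\angle(\beta,\theta)\le C\,\frac dn\Big(\frac1{B^2}+\frac1B+\sqrt{a_s}+\frac dn\Big).$$

**Remark 2 (Conditions of the Theorem).** Take $\Sigma=I$ and the weights (A). For bounded $B$ and $n\gtrsim s\log p$, the condition says that the active coefficients of $B\theta$ exceed a multiple of $\sqrt{\log p/n}$. For noiseless labels it reads $\min_{j\in S^*}|\theta_j|\gtrsim\sqrt s\log p/n$. For coefficients of comparable size and any $B\ge1$, it reduces to $n\gtrsim s\log p$.

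In Theorems 2–5 we take $\Sigma=I$, $p\ge n^2$, $s\ge2$ and $s\log p\le cn$, and we let $n\to\infty$.

**Theorem 2 (Lower bound).** *Let $B\in(0,\infty]$ and $0<\Delta_0\le c\min(\rho,1/s)$. For large $n$ and every estimator $\hat S$, there is a $\theta$ with $s$ active coordinates and $\Delta=\Delta_0$ for which $P(\hat S\ne S^*)\ge1/2$.*

**Theorem 3 (Failure of penalized likelihood).** *There is an absolute constant $c_*>0$ such that the following holds. Let $B=\infty$ and $s\to\infty$, and suppose $|\theta_j|\le c_*s/n$ for some $j\in S^*$. With probability tending to one, $S^*$ does not minimize $\inf_{V_S}L+\operatorname{pen}(|S|)$ for any strictly increasing penalty.*

Theorem 3 allows $\Delta=\min\{(c_*s/n)^2,1/s\}$, which is much larger than $\rho$ when $\log^2p\ll s\ll n/\log p$. In this range the posterior finds $S^*$ while AIC, BIC and the extended BIC do not.

## 5 Sensitivity to the prior weight

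We now take the weights (F) and $\kappa\ge\kappa_0$.

**Theorem 4 (Reversed Lindley–Bartlett paradox).** *There is an absolute constant $K_0$ such that the following holds. Let $s\ge\log p$, $B=n/(K_0s)$ and $0<a\le(s/n)^2$. For any $\theta$, with probability tending to one there is a model $U\supsetneq S^*$ with $|U\setminus S^*|\le Cs/\log p$ and*
$$\frac{\mathcal M(U)}{\mathcal M(S^*)}\ge\Big(\frac{c\,s^2}{a\,n^2}\Big)^{s}.$$
*In particular, there is $c_\kappa>0$ such that $\pi(S^*\mid X,y)\le e^{-s}$ on this event whenever $a\le c_\kappa(s/n)^2$.*

The reason is that a vague conjugate prior puts nearly all of its mass on very long coefficient vectors. A model that does not separate the data has negligible likelihood there. A slightly larger model that does separate them keeps a high likelihood along a whole cone.

**Theorem 5 (Over-informative priors).** *Let $B=\infty$ and $((s+\log p)/n)^2\le a\le1$. If $\theta_j^2\le\sqrt a\log p/n$ for some $j\in S^*$, then $\pi(S^*\mid X,y)\le1/p$ with probability tending to one.*

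**Remark 3 (The window).** Let $\log p\le s=o(n/\log p)$. By Theorem 1, a fixed weight attains the rate $\rho$ at all signal strengths if $(s/n)^2\le a\lesssim(s\log p/n)^2$. If $a$ is of smaller or larger order, Theorems 4 and 5 give inconsistent sequences with $\Delta/\rho\to\infty$. For example, the unit-information weight $a=1/n$ can be inconsistent with $p=n^2$, $s\asymp n^{2/3}$ and all active coefficients of order one.

## 6 Conclusion

The conjugate posterior remains an optimal selection procedure through the transition to separable data, provided that its weight is of the right order. The rule $a_k=(k/n)^2$ achieves this without tuning to the data.

The results are limited to logistic regression with Gaussian covariates, and they need a sufficiently large constant $\kappa$. They concern the exact posterior and make no claim about the mixing of a sampler.

# Supplementary Material

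## A Proof of Theorem 1

**Preliminaries.** Numbered constants are absolute and fixed. Write $a=a_s$, $\Phi=L+a\Psi$, $N=N_a$, $Z=Z_a$, $V_*=V_{S^*}$, and
$$b=\min(B,1),\qquad\tau_0=\min(1/B,1),\qquad\tau=\tau_0+\sqrt a\in[s/n,2].$$
The empty model shows that $\Delta\le1/s$. Hence either hypothesis of the theorem implies
$$\Delta\ge\frac{C_\kappa}3\,\frac{\log p}{nb^2}\Big(\tau+\frac{s\log p}n\Big),\qquad s\log p\le C_\kappa^{-1/2}nb^2 .\tag{2}$$
In particular, $b\ge n^{-1/2}$ and $\Delta\ge n^{-2}$. The first inequality in (2) is used only in Section A.3.

Decompose $\beta=\gamma\theta+w$ with $w\perp\theta$, and let $\omega(\beta)=|w|/|\beta|=\sin\angle(\beta,\theta)$. The *margins* of $\beta$ are
$$y_ix_i^\top\beta=\gamma u_i+\langle h_i,w\rangle .$$
Here $u_i=y_ix_i^\top\theta$ has density $2\sigma(Bu)\varphi(u)$, with $\varphi$ the standard normal density. The $h_i$ are standard Gaussian vectors on $\theta^\perp$, independent of the $u_i$.

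The function $\Phi$ is the sum over the margins of the convex function $f(v)=\ell(v)+a\log\cosh(v/2)$, and
$$f'(v)=a/2-(1+a)\sigma(-v).$$
Therefore *the law of $\Phi$ is invariant under orthogonal maps that fix $\theta$*. By the posterior on a subspace $V$ we mean the law on $V$ with density proportional to $e^{-\Phi}$.

**Model subsets.** To a model $S$ we attach
$$m=|S^*\setminus S|,\quad t=|S\setminus S^*|,\quad U=S\cup S^*,\quad k=s+t,\quad D=s+(t+1)\log p\ge k .$$
Put $W_U=V_U\cap\theta^\perp$ and $\Phi_U=\min_{V_U}\Phi$. For a small constant $c_1$, call $U$ *small* if $D\le c_1n$. A model $S\ne S^*$ is

- *over-fitted* if $U$ is small and $t>2m$;
- *under-fitted* if $U$ is small and $t\le2m$;
- *large* if $U$ is not small.

### A.0 Preliminary results

**Lemma 1.** *Let $F$ be smooth, convex and Lipschitz on a $k$-dimensional space $V$, with minimum $F_0$, and suppose that $\mu\propto e^{-F}$ is a probability measure. Let $V'\subset V$ have codimension $j$.*

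*(i) For $0<\lambda\le1$, $\int_Ve^{-\lambda(F-F_0)}\le\lambda^{-k}\int_Ve^{-(F-F_0)}$. Consequently $\mu(F>F_0+r)\le2^ke^{-r/2}$ and $\mathbb E_\mu F\le F_0+2k$.*

*(ii) If $\nabla^2F\preceq2nI$, then $\int_{V'}e^{-F}\le n^{j/2}\int_Ve^{-F}$.*

*(iii) Let $g$ be the component orthogonal to $V'$ of the mean of $\nabla F$ under the law proportional to $e^{-F}$ on $V'$. If $\mu(\operatorname{dist}(\beta,V')\le R)\ge1/4$, then*
$$\int_Ve^{-F}\le4(2R)^je^{R|g|}\int_{V'}e^{-F}.$$

*Proof.* (i) If $\beta_0$ is a minimizer, convexity gives $\lambda(F(\beta_0+v/\lambda)-F_0)\ge F(\beta_0+v)-F_0$. Change variables. The two consequences follow from $\lambda=1/2$ and the inequalities of Markov and Jensen.

(ii) For $\beta\in V'$ we have $e^{-F(\beta+v)}\ge e^{-F(\beta)-\langle\nabla F(\beta),v\rangle-n|v|^2}$. Integrate over $v\perp V'$, and then over $\beta$.

(iii) Marginals of log-concave functions are log-concave (Prékopa, 1973). So $v\mapsto\log\int_{V'}e^{-F(\beta+v)}d\beta$ is concave on $V\ominus V'$, with gradient $-g$ at $0$. Bound it by its tangent plane and integrate over $|v|\le R$. ∎

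For a fixed $\beta$ with $1/(2\tau)\le\gamma\le2/\tau$ and $|w|\le1$, we claim that
$$P\big(L(\beta)>C(n\tau+\log p)\big)\le p^{-2}.\tag{3}$$
Indeed, $e^{\ell(v)/4}\le1+e^{-v/4}$. If $B\ge1$, then $\gamma/4\le B/2$ and the density of $u_i$ is at most $\min(1,e^{Bu})$, so $\mathbb Ee^{-\gamma u_i/4}\le4/\gamma+2/B\le C\tau$. If $B<1$, the same bound holds because $\gamma\le2$ and $\tau\ge1$. Hence $\mathbb Ee^{L(\beta)/4}\le e^{Cn\tau}$, which gives (3).

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-C/p$ on which the following hold for all small $U$.*

**(G1)** *We have $cnb\le\sum_iu_i\le Cnb$, $\#\{u_i\ge1\}\ge cn$, and*
$$\begin{aligned}
\#\{|u_i|\le v\}&\ge cnv&&\text{for }C\log p/n\le v\le1,\\
\#\{u_i\le v\}&\le C(nv+n\tau_0+\log p)&&\text{for }v\ge0,\\
\#\{u_i\le-\tau_0\}&\ge cn\tau_0&&\text{if }n\tau_0\ge C\log p .
\end{aligned}$$

**(G2)** *Let $I$ be one of the sets $\{i:|u_i|\le v\}$, $\{i:u_i\ge1\}$, $\{i:u_i\le-\tau_0\}$, with $|I|\ge C_1D$. For every $w\in W_U$, at least a tenth of the $i\in I$ satisfy $\langle h_i,w\rangle\le-|w|$.*

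**(G3)** *For every $v$, the projection of $\sum_{u_i\le v}h_i$ on $W_U$ has squared norm at most $CD\,\#\{u_i\le v\}$.*

**(G4)** *On $V_U$ we have $\sum_i(x_i^\top\beta)^2\le4n|\beta|^2$, $\nabla^2\Phi\preceq2nI$, and $cn|\beta|-n\le\Psi(\beta)\le n|\beta|$.*

**(G5)** *$\Phi(\theta/\tau)\le C(n\tau+\log p)$ and $N(V_*)\ge e^{-C(n\tau+\log p)}s^{-s/2}$.*

*Proof.* The counts in (G1) follow from binomial Chernoff bounds on a dyadic grid of values $v$. The bound on the sum holds because $u_i$ is sub-Gaussian, $\mathbb Eu_i\asymp b$ and $nb^2\ge C\log p$.

For (G2) we use the Vapnik–Chervonenkis inequality: in an i.i.d. sample of size $n'\ge Ck$ in $\mathbb R^k$, all half-spaces have empirical frequency within $1/20$ of their probability, except with probability $e^{-cn'}$. Apply it conditionally on the $u_i$, noting that $P(\mathcal N(0,1)\le-1)>0.15$. Statement (G3) is a $\chi^2$ tail bound, also conditional on the $u_i$. Each of these two statements involves at most $n+2$ index sets.

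The upper bounds in (G4) follow from the usual bound on the norm of a Gaussian matrix. The lower bound follows from $\log\cosh(v/2)\ge|v|/2-1$, because the Vapnik–Chervonenkis inequality shows that a tenth of the $x_i^\top\beta$ are at least $|\beta|$.

With suitable constants, (G2)–(G4) fail for a given $U$ with probability at most $Cne^{-5D}$. There are at most $p^t$ sets $U$ for each $t$, so a union bound applies.

For (G5), consider the cylinder $\{1/\tau\le\gamma\le2/\tau,\ |w|\le1\}$ in $V_*$. Its volume is at least $s^{-s/2}/2$, and $a\Psi\le Cn\tau$ on it by (G4). By (3), Fubini's theorem and Markov's inequality, $L\le C(n\tau+\log p)$ at $\theta/\tau$ and on half of the cylinder, except with probability $3p^{-2}$. ∎

### A.1 Likelihood behavior

For a small constant $c_2$, define
$$\mathcal C_r=\Big\{\beta\in V_U:\ |\beta|\ge c_2b,\ \ \omega(\beta)^2\le\frac r{nb^2}\Big(\tau+\frac rn\Big)\Big\}.$$

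**Lemma 3.** *There are constants $c_0\le1/2$ and $C_2$ such that, on $\mathcal G$, the following hold for small $U$ and $\beta\in V_U$.*

*(a) $|w|\le C|\beta|(L(\beta)+D)/n$. If $n\tau_0\ge C_2D$, then $L(\beta)\ge cn\tau_0^2|\beta|$.*

*(b) If $\sqrt a\ge c_0\tau$ or $D\le3c_0n\tau$, then $|\beta|\le C+C\Phi(\beta)/(n\tau^2)$.*

*(c) Under the hypothesis of (b), if $D\le r\le8n\tau$ and $\Phi(\beta)\le\Phi_U+r$, then $|\beta|\le C/\tau$ and $|w|^2\le Cr/(n\tau)$.*

*(d) If $D\le r\le cnb^2$ and $\Phi(\beta)\le\Phi_U+r$, then $\beta\in\mathcal C_{Cr}$.*

*Proof.* (a) We may assume that $\omega=\omega(\beta)\ge CD/n$. Apply (G2) to $\{|u_i|\le\omega\}$. At least $cn\omega$ margins are at most $|\gamma|\omega-|w|\le0$, so $L\ge cn\omega$. This is the first claim.

For the second, if $\gamma\ge0$, apply (G2) to $\{u_i\le-\tau_0\}$ to get $cn\tau_0$ margins that are at most $-\tau_0|\beta|$. If $\gamma<0$, the set $\{u_i\ge1\}$ gives, with no condition on $\tau_0$,
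$$L(\beta)\ge cn\max(1,|\beta|).\tag{4}$$

(b) If $\sqrt a\ge c_0\tau$, use the lower bound on $\Psi$ in (G4). Otherwise $\tau_0\ge\tau/2$, and $n\tau_0\ge C_2D$ when $c_0$ is small, so (a) applies.

(c) By (G5), $\Phi(\beta)\le Cn\tau$, so (b) gives $|\beta|\le C/\tau$. Let $c_3\le c_0$ be small. If $r\ge c_3n\tau$, then (a) gives $|w|\le C$, which suffices. Assume now that $r<c_3n\tau$.

We first show that
$$\max(1,|\beta|)\ge c/\tau.\tag{5}$$
If $|\beta|\le1/\tau$, apply (G2) to $\{|u_i|\le v\}$ with $v=1/\max(1,|\beta|)\ge\tau/2$. At least $cnv$ margins are at most $1$, so $cnv\le L\le Cn\tau$. This proves (5).

Next let $G$ be the projection on $W_U$ of $\nabla\Phi(\gamma\theta)$, that is, of $\sum_if'(\gamma u_i)h_i$. We claim that $|G|^2\le CDn\tau$. The function $u\mapsto f'(\gamma u)$ is monotone and bounded, so summation by parts and (G3) give $|G|^2\le CDn$. This proves the claim unless $\tau$ is below a small absolute constant.

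For such $\tau$, (4) excludes $\gamma<0$, part (a) gives $\omega\le1/2$, and then (5) gives $\gamma\ge c/\tau$. Write $\sigma(-\gamma u)=P(\xi\ge\gamma u)$ with $\xi$ a standard logistic variable. By (G3) and (G1),
$$|G|^2\le CD\big(a^2n+\mathbb E_\xi\#\{u_i\le\xi/\gamma\}\big)\le CDn\tau .$$

Finally, $|\gamma u_i|\le C$ on the set $\{|u_i|\le\tau/2\}$. By (G2), $cn\tau$ of these indices have $\langle h_i,w\rangle\le-|w|$. For each of them, $f$ at the margin of $\beta$ exceeds its tangent at $\gamma u_i$ by at least $c\min(|w|^2,|w|)$. Using convexity for the other indices,
$$r\ge\Phi(\beta)-\Phi(\gamma\theta)\ge cn\tau\min(|w|^2,|w|)-C\sqrt{Dn\tau}\,|w| .$$
For small $c_3$ this excludes $|w|\ge1$, and it then gives $|w|^2\le Cr/(n\tau)$.

(d) We have $\nabla\Phi(0)=-\frac12\sum_i(u_i\theta+h_i)$. Moving along $\theta$ and using (G1) and (G4) gives $\Phi_U\le\Phi(0)-cnb^2$. By (G1) and (G3), the gradient at $0$ has norm at most $Cnb$ on $V_U$. Convexity then gives $|\beta|\ge c_2b$.

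If $r\ge c_3n\tau$, then $L(\beta)\le Cr$ and (a) gives $\omega\le Cr/n$. Otherwise (5) and $|\beta|\ge c_2b$ give $|\beta|\ge cb/\tau$, and (c) gives $\omega^2\le Cr\tau/(nb^2)$. ∎

### A.2 Over-fitted models

**Lemma 4.** *Let $U$ be small and $t\ge1$. On $\mathcal G$, outside an event of probability $Cp^{-3t}$,*
$$N(V_U)\le p^{Ct}N(V_*).$$

*Proof. Case 1: $t\log p\ge c_0n\tau$.* Since $s\le n\tau$, both $D$ and $n\tau+\log p$ are at most $Ct\log p$.

Let $j\ge1$. On $\{\Phi\le jD\}$, (G4) and $a\ge(s/n)^2$ give $|\beta|\le CjDn/s^2$. Lemma 3(a) then gives $|w|\le C(jD/s)^2$. So this set has volume at most $Cjn^2\{C(jD/s)^2/\sqrt k\}^{k-1}$. Summing against $e^{-(j-1)D}$ and using $k\le D$,
$$N(V_U)\le n^3C^D(D/s)^{2k}k^{-k/2}.$$
Now $(D/s)^{2k}\le e^{2D}n^{2t}$, so $N(V_U)\le p^{Ct}s^{-s/2}$. Compare this with (G5).

*Case 2: $t\log p<c_0n\tau$.* Here $D\le2n\tau$. Either $s\le c_0n\tau$, so that $D\le3c_0n\tau$, or $\sqrt a\ge s/n>c_0\tau$. Thus Lemma 3(c) applies with $r=4D$. By Lemma 1(i), at least half of the posterior on $V_U$ has $|w|^2\le CD/(n\tau)$.

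Draw the data, and then draw $\beta$ from this posterior. By invariance, $w/|w|$ is uniform on the sphere of $W_U$, a space of dimension $k-1\ge s$. The Beta tail bound for its projection on the $t$-dimensional space $V_U\ominus V_*$ gives
$$P\Big(\operatorname{dist}(\beta,V_*)^2>C\,\frac{t\log p}{s}\,|w|^2\Big)\le p^{-3t}.$$
By Markov's inequality, the posterior probability of this event is at most $1/4$, except for data of probability $4p^{-3t}$. Also $\operatorname{dist}(\beta,V_*)\le|w|$ and $D\min(1,t\log p/s)\le3t\log p$. Hence a quarter of the posterior lies within distance
$$R=C\sqrt{t\log p/(n\tau)}\le C$$
of $V_*$.

Apply Lemma 1(iii) with $V'=V_*$. The vector $g$ is the projection on $V_U\ominus V_*$ of $\sum_i\bar r_ih_i$, where $\bar r_i$ is the mean of $f'(y_ix_i^\top\beta)$ under the posterior on $V_*$. These projections of the $h_i$ are independent of $\bar r$. So $|g|^2\le Ct\log p\sum_i\bar r_i^2$, except with probability $p^{-3t}$.

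Since $(\ell')^2\le\ell$, Lemma 1(i) and (G5) give
$$\sum_i\bar r_i^2\le2\big(\min_{V_*}\Phi+2s\big)+a^2n\le Cn\tau .\tag{6}$$
Therefore $R|g|\le Ct\log p$, and the lemma follows. ∎

### A.3 Under-fitted models

**Lemma 5.** *Let $K\ge8$, and let $C_\kappa$ be sufficiently large in terms of $K$. For an under-fitted $S$, on $\mathcal G$ and outside an event of probability $p^{-3(m+t)}$,*
$$N_{a_{|S|}}(V_S)\le p^{(C-K)m}N(V_U),$$
*where $C$ does not depend on $K$.*

*Proof.* We have $m\ge1$, $|S|\le2s$, $k\le3s$ and $D\le s+3m\log p$. Put $\delta=\operatorname{dist}(\theta,V_S)$, so that $\delta^2\ge m\Delta$. Let $r=C_3(s+Km\log p)$ with $C_3$ large. By (2), $r/(nb^2)$ is as small as we need.

*Step 1: the change of weight.* Put $\lambda=1-|S|^2/s^2$ if the weights are (A) and $0<|S|<s$, and $\lambda=0$ otherwise. Let $\Phi'=\Phi-\lambda a\Psi$. Then $N_{a_{|S|}}(V_S)\le\int_{V_S}e^{-\Phi'}$ and $\lambda\le2m/s$. Treating $m\le s/2$ and $m>s/2$ separately gives $(1-\lambda)^{-k}\le p^{Cm}$. We claim that on $V_U$
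$$\Phi-\Phi'\le\lambda(\Phi-\Phi_U+CD),\qquad \{\Phi'\le\Phi_U+r\}\subset\mathcal C_{Cr}.\tag{7}$$
For $\lambda=0$ this is Lemma 3(d). Otherwise $\sqrt a=s/n\le D/n$, and there are two cases, separated by a small constant $c_4$.

- If $D\le c_4n\tau$, then (G4), Lemma 3(b) and (G5) give
$$a\Psi\le Can+C(a/\tau^2)\Phi\le\tfrac12(\Phi-\Phi_U)+CD .$$
This proves the first claim. It also shows that $\Phi'\le\Phi_U+r$ implies $\Phi\le\Phi_U+Cr$, so Lemma 3(d) gives the second.
- If $D>c_4n\tau$, then $\Phi_U\le CD$, and the first claim follows from $a\Psi\le\Phi$. If $\Phi'\le\Phi_U+r$, then $L\le Cr$. Lemma 3(a) gives $\omega\le Cr/n$, and $L\ge n\log2-n|\beta|$ gives $|\beta|\ge1/2$.

*Step 2: the region $\Phi'>\Phi_U+r$.* By (7) and Lemma 1(i)–(ii), this region contributes to $\int_{V_S}e^{-\Phi'}$ at most
$$e^{-\Phi_U-r/2+CD}\int_{V_S}e^{-(1-\lambda)(\Phi-\Phi_U)/2}\le e^{-r/2+CD}\,n^{m/2}\Big(\frac2{1-\lambda}\Big)^kN(V_U).$$
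For large $C_3$, this is at most $p^{(C-K)m}N(V_U)$.

*Step 3: the remaining region.* It lies in $V_S\cap\mathcal C$, where $\mathcal C=\mathcal C_{Cr}$. Every nonzero $\beta\in V_S$ has $\omega(\beta)\ge\delta$. If $Km\log p>s$, then (2) gives $\omega^2<m\Delta$ on $\mathcal C$, and the region is empty.

Assume therefore that $Km\log p\le s$. Then $r\le Cs$, $\lambda\le1/4$ and $k-m-3\ge s/2$. On $\mathcal C$,
$$\omega^2\le\varepsilon^2:=Cs\tau/(nb^2)\le1/2,$$
so we may also assume that $\delta^2\le1/2$. By (7), $\Phi-\Phi'\le C\lambda r\le Cm$ on the region. It remains to bound
$$Q=\frac1{N(V_U)}\int_{V_S\cap\,\mathcal C}e^{-\Phi}.$$

Let $O$ be a uniformly distributed orthogonal map of $V_U$ fixing $\theta$, and let $\Pi$ be the projection on $V_U\ominus V_S$. The average over $O$ of Lebesgue measure on $OV_S$ has a density $J$ on $V_U$. The value $J(\beta)$ is the density of $\Pi O^{-1}\beta$ at zero, as one sees by replacing $V_S$ with a thin slab.

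Choose an orthonormal basis of the range of $\Pi$ that starts with $\Pi\theta/\delta$. In this basis,
$$\Pi O^{-1}\beta=\big(\gamma\delta+\sqrt{1-\delta^2}\,|w|\zeta_1,\ |w|\zeta_2,\dots,|w|\zeta_m\big),$$
where $\zeta$ is uniform on the unit sphere of $\mathbb R^{k-1}$. The density of $(\zeta_1,\dots,\zeta_m)$ at $v$ is at most $k^{m/2}(1-|v|^2)_+^{(k-m-3)/2}$. Hence
$$J(\beta)\le\sqrt2\,k^{m/2}|w|^{-m}\Big(1-\frac{\gamma^2\delta^2}{|w|^2}\Big)_+^{s/4}.$$

On $\mathcal C$ we have $\gamma^2/|w|^2\ge1/(2\varepsilon^2)$, and $J$ vanishes unless $|w|\ge|\gamma|\delta\ge cn^{-2}$. The set $\mathcal C$ is deterministic and invariant under $O$. By the invariance of the law of $\Phi$, and then by (2),
$$\mathbb EQ=\mathbb E\,\frac{\int_{\mathcal C}Je^{-\Phi}}{N(V_U)}\le\sup_{\mathcal C}J\le n^{Cm}\exp\Big(-\frac{cnb^2\delta^2}{\tau}\Big)\le p^{(C-K)m}.$$
Markov's inequality costs a factor $p^{3(m+t)}\le p^{9m}$ and completes the proof. ∎

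### A.4 Normalizing constants and large models

Let $U$ be small, and apply Lemma 1 to $F=a\Psi$. By part (i) and (G4), half of the prior on $V_U$ lies in the ball of radius
$$R_0=C+Ck/(an).\tag{8}$$
Here $R_0\le Cn^2$. In part (iii), $g=0$ because $\Psi$ is even. So parts (iii) and (ii) give
$$Z(V_S)\ge p^{-Cm}Z(V_U)\ge p^{-C(m+t)}Z(V_*).$$

If $a_{|S|}\le a$, then $Z_{a_{|S|}}(V_S)\ge Z(V_S)$. Otherwise, by part (i), the change of weight costs a factor of at most $(|S|/s)^{2|S|}\le(en)^{2t}$. In all cases,
$$Z_{a_{|S|}}(V_S)\ge p^{-C(m+t)}Z(V_*).\tag{9}$$

For an over-fitted $S$, Lemma 1(ii) gives $N_{a_{|S|}}(V_S)\le N(V_S)\le n^{m/2}N(V_U)$. With Lemma 4 and (9), this yields $\mathcal M(S)\le p^{C(m+t)}\mathcal M(S^*)$.

For a large $S$, (2) gives $t\log p\ge c_1n/2$ and $t>2s\ge2m$. The likelihood is at most one, so $\mathcal M(S)\le1$. Also $\mathcal M(S^*)\ge e^{-Cn}$, by (G5) and $Z(V_*)\le(Cn^2)^s$. The same bound therefore holds for large models.

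Adding Lemma 5, we obtain a constant $C_4$ such that
$$\frac{\pi(S\mid X,y)}{\pi(S^*\mid X,y)}\le p^{-\kappa(t-m)+C_4(m+t)}\times\begin{cases}1,&t>2m,\\p^{-Km},&t\le2m.\end{cases}$$
Take $\kappa_0\ge3(C_4+3)$ and $K=\kappa+3C_4+9$. In both cases the right side is at most $p^{-3(m+t)}$.

There are at most $p^{m+t}$ models for each pair $(m,t)$. Thus the posterior ratios sum to at most $Cp^{-2}$, and so do the exceptional probabilities in Lemmas 4 and 5. This proves (a).

Part (b) follows from (a), Lemma 1(i) and Lemma 3(d), with $U=S^*$ and $r=2(s+\log p)$. ∎

## B Proofs of Theorems 2–5

Here $\Sigma=I$, and $e_j$ denotes the $j$-th coordinate vector.

### B.1 Lower bound

*Proof of Theorem 2.* Let $T$ be a uniform subset of $\{2,\dots,p\}$ of size $s-1$. Put $\delta^2=(s-1)\Delta_0\le1/4$ and
$$\theta_T=\sqrt{1-\delta^2}\,e_1+\sqrt{\Delta_0}\sum_{j\in T}e_j .$$
Then $\Delta=\Delta_0$, and the entropy of $T$ is at least $(s\log p)/4$. We bound the mutual information $\mathcal I$ between $T$ and the data in two ways.

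First let $B<\infty$. Since $\log\sigma(v)-v/2$ is even, the Kullback–Leibler divergence of one observation under $\theta_T$ from one under $e_1$ equals $\frac B2\,\mathbb Eu_1\,(1-\langle\theta_T,e_1\rangle)$. Hence $\mathcal I\le CnBb\,\delta^2$.

Second, for every $B$,
$$P(y_i\ne\operatorname{sign}x_{i1}\mid x_{i1})\le2\exp\{-c|x_{i1}|/(\delta+1/B)\}.$$
The binary entropy of $q$ is at most $2\sqrt q$. Hence $\mathcal I\le\sum_iH(y_i\mid x_{i1})\le Cn(\delta+1/B)$.

Suppose $\Delta_0\le\epsilon^2\rho$ with $\epsilon$ small. If $n/B\ge\epsilon s\log p$, then $\rho\le3\log p/(\epsilon nBb)$, and the first bound gives $\mathcal I\le C\epsilon s\log p$. Otherwise $B\ge1$ and $\rho\le3s\log^2p/n^2$, and the second bound gives the same conclusion. Fano's inequality finishes the proof. ∎

### B.2 Separation

**Lemma 6.** *Let $H$ be an $n\times d$ standard Gaussian matrix and $g\sim\mathcal N(0,I_n)$. Suppose that $v\in\mathbb R^n$ satisfies $\sum_i\mathbb E(g_i-v_i)_+^2\le d/16$. With probability at least $1-e^{-d/32}$, there is a $w$ with $|w|\le1$ and $v+Hw\ge0$ coordinatewise.*

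*Proof.* Let $Y$ be the minimum of $\lambda^\top v+|H^\top\lambda|$ over nonnegative unit vectors $\lambda$. If no such $w$ exists, separating a compact convex set from the orthant gives $Y<0$. With $h\sim\mathcal N(0,I_d)$, Gordon's (1985) min–max comparison gives
$$\mathbb EY\ge\mathbb E|h|+\mathbb E\min_\lambda\lambda^\top(v-g)\ge\mathbb E|h|-\mathbb E|(g-v)_+|\ge\sqrt d/4 .$$
Since $Y$ is $1$-Lipschitz in $H$, Gaussian concentration applies. ∎

*Proof of Theorem 3.* Let $S=S^*\setminus\{j\}$ and assume that $\delta=\theta_j>0$. Write $\theta=\sqrt{1-\delta^2}\,\theta'+\delta e_j$ and $z_i=x_i^\top\theta'$. If $y_i\ne\operatorname{sign}z_i$, then $|z_i|\le2\delta|x_{ij}|$. With $\gamma=n/(c_*s)$, it follows that
$$v_i:=\gamma y_iz_i-1\ge\gamma|z_i|-4|x_{ij}|-1 .$$
The independent variables $\mathbb E_g(g_i-v_i)_+^2$ thus have first and second moments at most $C/\gamma$. For small $c_*$, Chebyshev's inequality bounds their sum by $(s-2)/16$ with probability tending to one.

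The signed design on $V_S\cap\theta'^\perp$ is standard Gaussian and independent of $v$. Lemma 6 gives a vector $\gamma\theta'+w\in V_S$ with all margins at least $1$. Hence $\inf_{V_S}L=0$, and $S$ has a strictly smaller criterion than $S^*$. ∎

### B.3 Vague priors

*Proof of Theorem 4.* We use (G1)–(G4), Lemma 3(a) and (8), none of which needs a lower bound on $a$. All events below have probability tending to one. Put $\Lambda=s^2/(an^2)\ge1$ and $K_0=2C_2$.

*The true model.* For $U=S^*$ we have $D\le2s$ and $n\tau_0=K_0s\ge C_2D$. By Lemma 3(a), the set $\{L\le js\}$ has $|\beta|\le Cjn/s$ and $|w|\le Cj^2$. Summing over $j\ge1$ as in Lemma 4, and using $n\le e^s$,
$$N(V_*)\le\int_{V_*}e^{-L}\le C^ss^{-s/2}.\tag{10}$$

*A separating vector.* For a large absolute constant $A\ge16$, let
$$q_i=\max(Bu_i,A),\qquad \nu_i=q_i-Bu_i\ge0 .$$
By (G1), $\sum_ie^{-q_i/4}\le Cs$, with $C$ independent of $A$. By Chebyshev's inequality, $0<|\nu|^2\le C_As$.

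The vectors $(y_ix_{ij})_{i\le n}$ for $j\notin S^*$ are standard Gaussian, independent of $y$ and of the active columns. Let $t=\lceil A's/\log p\rceil$, with $A'$ large in terms of $A$. Let $T$ index the $t$ of these vectors with the largest inner products with $\nu/|\nu|$, and put $U=S^*\cup T$, which is small. Since $p\ge n^2$, each selected inner product exceeds $\frac12\sqrt{\log p}$.

The selection does not involve the components orthogonal to $\nu$. So the margin vector of $e=t^{-1/2}\sum_{j\in T}e_j$ can be written as
$$(\eta-\eta')\,\nu/|\nu|+g',$$
where $\eta\ge\frac12\sqrt{t\log p}$, $\eta'$ is an auxiliary standard normal variable, and $g'\sim\mathcal N(0,I_n)$ is independent of $y$ and the active columns. For large $A'$ we have $\eta-\eta'\ge|\nu|$. The margins of $B\theta+e$ are then at least $q_i+g_i'$.

Take $v_i=q_i/2+g_i'$. Given the $u_i$, the sum $\sum_i\mathbb E_g(g_i-v_i)_+^2$ has mean and variance at most $C\sum_ie^{-q_i}\le Ce^{-A/2}s$. For large $A$, Lemma 6 applies on $W_{S^*}$. It gives $\beta_0=B\theta+e+w_0$, with $|w_0|\le1$, whose margins are at least $q_i/2$.

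*The volume around it.* Šidák's (1967) inequality says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Let $w\sim\mathcal N(0,I/s)$ on $W_{S^*}$. Because $s\ge\log p$, every $\langle h_i,w\rangle$ has conditional variance at most $C$. So
$$P_w\big(|\langle h_i,w\rangle|\le q_i/8\text{ for all }i\big)\ge\prod_i\big(1-2e^{-cq_i^2}\big)\ge e^{-Cs}.$$
Restricting to a ball of sufficiently large constant radius removes at most half of this probability. The resulting set has volume at least $e^{-Cs}s^{-s/2}$.

Add to it $\beta_0$ and a ball of radius $n^{-1/2}$ in the remaining $t+1$ directions of $V_U$. By (G4), this ball changes each margin by at most $2\le q_i/8$. Since $t\log n\le Cs$, we obtain a set $\Omega\subset V_U$ of volume at least $e^{-Cs}s^{-s/2}$. On it, $|\beta|\le Cn/s$ and the margins are at least $q_i/4$.

For $\beta\in\Omega$ we have $L(\Lambda\beta)\le\sum_ie^{-q_i/4}\le Cs$ and $a\Psi(\Lambda\beta)\le an\Lambda|\beta|\le Cs$. Therefore
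$$N(V_U)\ge\Lambda^{s+t}e^{-Cs}s^{-s/2}.$$
Lemma 1(iii) and (8) give $Z(V_U)\le(Cn\Lambda)^tZ(V_*)$. With (10), we get $\mathcal M(U)/\mathcal M(S^*)\ge(c\Lambda)^s$. The last claim follows because the prior odds are $p^{-\kappa t}\ge e^{-C\kappa s}$. ∎

### B.4 Informative priors

*Proof of Theorem 5.* Here $\tau=\sqrt a$. Let $S=S^*\setminus\{j\}$ and assume that $\delta=\theta_j>0$. We apply Lemma 1(iii) to $V_S\subset V_*$. Again all events have probability tending to one.

By Lemmas 1(i) and 3(c), half of the posterior on $V_*$ has $|\beta|\le C/\tau$ and $|w|^2\le C(s+\log p)/(n\tau)$. We have $\beta_j=\gamma\delta+\langle w,e_j\rangle$. The rotation argument of Lemma 4, applied to the second term, shows that a quarter of the posterior has
$$|\beta_j|\le R=C\sqrt{\log p/(n\tau)}.$$

The relevant gradient is $g=\sum_i\bar r_i\,y_ix_{ij}$, where $\bar r$ is now computed under the posterior on $V_S$. It is a function of $(X_S,y)$, and $|\bar r_i|\le2$. Applying (3) at $(\theta-\delta e_j)/\tau\in V_S$ gives $\min_{V_S}\Phi\le Cn\tau$. As in (6), $\sum_i\bar r_i^2\le Cn\tau$.

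Given $(X_S,y)$, the variables $y_ix_{ij}$ are independent standard normals truncated from below. They are sub-Gaussian, with an absolute constant, around their means $\mu_i\ge0$. Unconditionally the $\mu_i$ are independent, and $\mathbb E\mu_i=\mathbb E\,y_ix_{ij}\le\delta$. With $F$ the standard normal distribution function,
$$\mathbb E\mu_i^2\le C\delta\int\frac{\varphi(v)^2}{F(v)F(-v)}\,dv\le C\delta .$$
Since $n\delta\le\sqrt{n\tau\log p}$, Chebyshev's inequality and the sub-Gaussian tail bound give $|g|\le C\sqrt{n\tau\log p}$.

Hence $N(V_*)\le p^CN(V_S)$. Lemma 1(ii) gives $Z(V_*)\ge n^{-1/2}Z(V_S)$. The posterior odds of $S^*$ against $S$ are thus at most $p^{C-\kappa}$, which is at most $1/p$ after enlarging $\kappa_0$. ∎
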